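# Exactly Optimal Quickest Change Detection in Anonymous Heterogeneous Sensor Networks in Almost Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is considered for $n$ heterogeneous sensors, divided into $K$ groups, whose samples reach a fusion center without labels. Sun, Zou, Zhang and Li proved that a mixture CuSum test is exactly optimal under Lorden's criterion. Its statistic sums over exponentially many labelings. Their fast substitute is limited to finite alphabets and has no proven delay bound. This paper shows that exact optimality can be kept at almost linear cost. A deterministic algorithm is constructed that stops at the same time as the mixture CuSum on every sample path. For every $\eta>0$, it uses $O(n^{1+\eta})$ expected arithmetic operations per step when the threshold and the inverse size of the change are polynomial in $n$. This holds for a fixed number of large groups with arbitrary mutually absolutely continuous distributions, and for smooth parametric families with any $K\le n$. The cost bound excludes a set of thresholds of polynomially small Lebesgue measure. For analytic identifiable families, such as Gaussian ones, and changes of fixed size, it holds at every threshold. In contrast, reproducing the optimal decisions is #P-hard in the worst case, even for Gaussian sensors.

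## I. Introduction

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time, and an alarm should follow soon afterwards while false alarms stay rare. In an anonymous sensor network, each time step delivers one sample per sensor in an unknown order. Labels may be dropped to save bandwidth, as in large networks of cheap devices, or to protect participants, as in crowdsourcing. If the sensors are heterogeneous, the fusion center then cannot tell which distribution produced a given sample.

Sun, Zou, Zhang and Li [1] solved the statistical side of this problem. They proved that the CuSum test whose likelihoods are averaged over all labelings is exactly optimal. The number of labelings is exponential in $n$, and equals $n!$ when all sensors differ. For large networks they therefore turned to a different test, for which they bounded the false alarm rate but not the delay.

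We show that, for a broad class of networks, the optimal test itself can be run in expected time close to the time needed to read the samples.

### A. Related Works

Chen and Wang [2] introduced the mixture likelihood ratio for anonymous hypothesis testing. The sequential result in [1] combines it with Moustakides' theorem [4] on Lorden's criterion [3]. Later work treats an unknown affected sensor [5] and one-bit communication [6]. The tests in [5] again sum over all labelings.

The mixture likelihood ratio is a ratio of two permanents. Ryser's formula evaluates it in $O(n2^n)$ operations [7], and Barvinok's low-rank algorithm does so in $n^{O(K)}$ operations [8]. Permanents of nonnegative matrices have randomized approximation schemes [9], recently with $\widetilde O(n^3)$ dependence on $n$ [10]. Yi [11] gives a deterministic scheme with time $(n/\varepsilon)^{O(1)}$ for relative error $\varepsilon$ when the entries lie in a fixed positive interval. Inserting an approximation into CuSum changes the stopping rule, so the exact optimality theorem no longer applies. Table I compares the detection procedures.

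**Table I. Comparison of detection procedures**

| Procedure | Delay | Operations per step | Scope |
|---|---|---|---|
| Mixture CuSum [1] | exactly optimal | exponential in $n$ | general |
| The same, evaluated by [7] or [8] | exactly optimal | $O(n2^n)$ or $n^{O(K)}$ | general |
| Efficient test of [1] | no upper bound proved | $O(n)$ | finite alphabet, fixed $K$ |
| This paper | exactly optimal | $O(n^{1+\eta})$ expected | any $K$; see Theorems 1 and 2 |

Several of our tools are borrowed.

- Matrix scaling [12] was applied to permanents in [13]. Expansions around the scaled matrix appear in [11], [14], [15].
- Scaling a low-rank approximation is done in [17], and the contraction analysis of scaling goes back to [18].
- Lemma 2 below combines Barvinok's expansion [8] with a coefficient bound of Aaronson and Hance [16].
- Raising the precision until a sign is certified is standard in computational geometry [19]. Bounding the expected cost of this through the rarity of near-ties is an idea from smoothed analysis [20].

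### B. Main Contributions

We first approximate the mixture log-likelihood ratio with a guaranteed error $\varepsilon$ at expected cost $O(n(n/\varepsilon)^\rho)$, for any $\rho>0$. The likelihood ratios may be unbounded and all sensors may differ.

We then construct a sequential algorithm that makes exactly the decisions of the mixture CuSum. Its expected cost per step is almost linear, uniformly over time, the change point and the labelings, for all thresholds outside a small set (Theorem 1). This strengthens Theorem 1 of [1]: the same optimal delay is attained without the exponential cost.

Next, we prove an anti-concentration inequality for the mixture likelihood ratio. It removes the exceptional thresholds for analytic identifiable families (Theorem 2). Finally, we show that the optimal decisions are #P-hard to compute in the worst case (Proposition 2).

### C. Paper Organization

Section II states the model. Section III treats the likelihood ratio at one time step. Section IV gives the sequential algorithm and the main theorems. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

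## II. Problem Formulation

### A. Quickest Change Detection

There are $n\ge2$ sensors in $K\le n$ groups. Group $k$ has $n_k$ sensors, with known density $p_{0,k}$ before the change and $p_{1,k}$ after it. Let $\mathcal S$ be the set of maps $\sigma:\{1,\dots,n\}\to\{1,\dots,K\}$ that take each value $k$ exactly $n_k$ times. Put $\mathbb P_{\theta,\sigma}=\prod_i p_{\theta,\sigma(i)}$.

The observed vectors $X^n[t]$ are independent. The law of $X^n[t]$ is $\mathbb P_{0,\sigma_t}$ for $t<\nu$ and $\mathbb P_{1,\sigma_t}$ for $t\ge\nu$. Both $\nu\in\{1,2,\dots,\infty\}$ and $\Omega=(\sigma_1,\sigma_2,\dots)$ are unknown. For a stopping time $\tau$, let

$$\mathrm{WADD}(\tau)=\sup_{\nu<\infty}\sup_\Omega\operatorname{ess\,sup}\mathbb E^\nu_\Omega\big[(\tau-\nu)^+\mid X^n[1],\dots,X^n[\nu-1]\big],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega[\tau].$$

The problem is

$$\inf_{\tau:\ \mathrm{WARL}(\tau)\ge\gamma}\mathrm{WADD}(\tau).\tag{1}$$

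Define

$$Z(x^n)=\log\frac{\sum_{\sigma\in\mathcal S}\mathbb P_{1,\sigma}(x^n)}{\sum_{\sigma\in\mathcal S}\mathbb P_{0,\sigma}(x^n)},\qquad S_{j,t}=\sum_{i=j}^tZ(X^n[i]),\qquad W[t]=\max_{1\le j\le t}S_{j,t},$$

with $W[0]=0$. The mixture CuSum with threshold $b\in\mathbb R$ is $\tau^*(b)=\inf\{t\ge1:W[t]\ge b\}$. Since $Z$ is symmetric in its arguments, its law does not depend on the labeling.

**Lemma 1** ([1, Theorem 1]). *If $\gamma=\mathrm{WARL}(\tau^*(b))$, then $\tau^*(b)$ attains the infimum in (1).*

### B. Sensor Model and Computational Cost

Let $\Theta$ be a disjoint union of $J$ closed unit cubes, called *types*. Each has dimension at most $d$, where $d\ge1$, and a type may be a single point. Let $(f_\vartheta)_{\vartheta\in\Theta}$ be strictly positive densities on a $\sigma$-finite measure space $(\mathcal X,\mu)$. This family and a constant $c\in(0,1]$ stay fixed as $n$ grows.

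**Assumption 1.**

(a) The map $\vartheta\mapsto f_\vartheta(x)$ is smooth on each type. For every integer $\omega\ge0$ there is a finite function $g_\omega\ge1$ such that
$$|\partial f_\vartheta(x)|\le g_\omega(x)f_{\vartheta'}(x)$$
for all $\vartheta,\vartheta'$ of the same type and all partial derivatives $\partial$ in $\vartheta$ of order $0,\dots,\omega$. Moreover, $\sup_\vartheta\int g_\omega^qf_\vartheta\,d\mu<\infty$ for every $q$.

(b) In regime $\theta\in\{0,1\}$, sensor $j$ has density $f_{\vartheta_{\theta,j}}$. In each regime, every type is used by either no sensor or at least $cn$ sensors.

Sensors of the same type may have different parameters, so $K=n$ is allowed.

Let $\bar p_\theta=\frac1n\sum_jf_{\vartheta_{\theta,j}}$. As in [1], these two averages are assumed to differ. We take as given a number $h\in(0,1]$ with $\int\sqrt{\bar p_0\bar p_1}\,d\mu\le1-h$.

Cost is counted in exact real arithmetic. An arithmetic operation, comparison, square root, exponential or logarithm costs one unit. So does an evaluation of $f_\vartheta(x)$, of one of its $\vartheta$-derivatives up to a fixed order $\omega$, or of $g_\omega(x)$.

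### C. Notations

- $\operatorname{per}A$ is the permanent of $A$, $\|A\|$ its operator norm, and $\lambda_r(A)$ its $r$-th largest singular value.
- $L=n(2+|b|)/h$.
- $C$ is a constant that may change between occurrences. It depends only on the family, on $c$, and on whichever of $\rho,\eta,a,h_0$ appear in the statement. It never depends on $n$, $K$, the sensors' parameters, $b$, $\nu$, $\Omega$ or $t$.

## III. Mixture Likelihood Ratio and a Certified Approximation

Let $(M_\theta)_{ij}=f_{\vartheta_{\theta,j}}(x_i)$. Each labeling corresponds to $\prod_kn_k!$ permutations, so

$$Z(x^n)=\log\operatorname{per}M_1-\log\operatorname{per}M_0.\tag{2}$$

The next lemma approximates a permanent on the scale $n!/n^n$, which is the smallest permanent of a doubly stochastic matrix [22].

**Lemma 2.** *Let $P=U\operatorname{diag}(s_1,\dots,s_m)V^T$, where $U,V$ are real $n\times m$ matrices of norm at most $1$. Suppose $0<s_1\le1+1/n$ and $0<s_r\le1$ for $r\ge2$. For $\kappa\in(0,1/2]$, put*

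$$\Lambda=\prod_{r=2}^m\Big(1+3\sum_{k=1}^nk\,s_r^{\kappa k}\Big).$$

*For every $\delta\in(0,1]$, one can compute $\operatorname{per}P$ with additive error at most $e\,\delta^{1/2}\Lambda\,n!/n^n$ in $O(nm^2\delta^{-\kappa}\Lambda)$ operations.*

*Proof.* For a multi-index $\alpha$ with $|\alpha|=n$, let $F_\alpha(U)$ be the coefficient of $z^\alpha$ in $\prod_i(Uz)_i$. Expand each entry of $P$ as a sum over $r$, and group the terms of the permanent by how often each $r$ occurs. This gives

$$\operatorname{per}P=\sum_{|\alpha|=n}\alpha!\,s^\alpha F_\alpha(U)F_\alpha(V).\tag{3}$$

If $|z_r|=\sqrt{\alpha_r}$ for all $r$, then $\|Uz\|^2\le n$, so $|\prod_i(Uz)_i|\le1$ by the AM–GM inequality. Cauchy's estimate gives $|F_\alpha(U)|\le\prod_r\alpha_r^{-\alpha_r/2}$, with $0^0=1$. The same bound holds for $V$.

Put $w(k)=k!\,e^k/k^k$. This sequence is increasing, $w(0)=1$, and $w(k)\le e\sqrt k\le3k$ for $k\ge1$. Let $\psi(\alpha)=\prod_{r\ge2}s_r^{\alpha_r}$. We have $s_1^{\alpha_1}\le e$ and $e^{-n}w(\alpha_1)\le n!/n^n$. Hence the $\alpha$-term of (3) has modulus at most

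$$e\,\frac{n!}{n^n}\,\psi(\alpha)\prod_{r\ge2}w(\alpha_r).$$

Keep the terms with $\psi(\alpha)\ge\delta$. Every discarded term has $\psi(\alpha)\le\delta^{1/2}\psi(\alpha)^\kappa$, and summing gives the error bound. The number of kept terms is at most $\delta^{-\kappa}\sum_\alpha\psi(\alpha)^\kappa\le\delta^{-\kappa}\Lambda$.

The set of kept tuples $(\alpha_2,\dots,\alpha_m)$ is closed under decreasing a coordinate. It can therefore be listed in a trie by a search from zero, with pointers to neighbors, in $O(m(m+n))$ operations per tuple. Set $z_1=1$ and multiply the $n$ linear forms one at a time, retaining only the kept monomials. By the closure property this computes every needed coefficient exactly, in $O(nm)$ operations per tuple. ∎

**Proposition 1.** *Let Assumption 1 hold and fix $\rho\in(0,1]$. There is a deterministic routine that, for every $x^n$ and $\varepsilon\in(0,1]$, returns $\widehat Z_\varepsilon(x^n)$ with*

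$$|\widehat Z_\varepsilon(x^n)-Z(x^n)|\le\varepsilon$$

*in at most $Y(x^n)\,n(n/\varepsilon)^\rho$ operations. The function $Y\ge1$ does not depend on $\varepsilon$. It satisfies $\mathbb E[Y(X^n)^2]\le C$ whenever the $X_i$ are independent with densities in the family.*

*Proof Sketch.* Taylor expansion in $\vartheta$ replaces $M_\theta$ by a low-rank matrix. After scaling, its first singular value is about $1$. The others are separated from $1$ and decay quickly, so Lemma 2 applies. Unusual samples enlarge $\Lambda$, which affects the cost but not the accuracy. Appendix A has the full proof. ∎

## IV. Certified Mixture CuSum Algorithm and Its Complexity

### A. Certified Mixture CuSum Algorithm

Fix $\eta\in(0,1]$ and $a\ge4$, and set

$$\rho=\frac{\eta}{25a^2},\qquad \varepsilon_l=2^{-l}L^{-24a^2}\quad(l=0,1,\dots).$$

If $L^\eta\ge2^n$, the algorithm evaluates (2) by Ryser's formula and runs the usual CuSum recursion. Otherwise it stores a window $X^n[j],\dots,X^n[t]$ of length $N=t-j+1$, initially empty. At time $t$ it proceeds as follows.

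1. Append $X^n[t]$ and update the running sum
$$\overline W[t]=\sum_{i=j}^t\big(\widehat Z_{\varepsilon_0}(X^n[i])+\varepsilon_0\big).$$
2. If $\overline W[t]<b$, raise no alarm. If $\overline W[t]-2N\varepsilon_0\ge b$, raise an alarm.
3. If neither condition holds, run rounds $l=1,2,\dots$ until a decision is made.
   - If $\varepsilon_l^{-\rho}\ge2^n$, compute $\max_{j\le i\le t}S_{i,t}$ by Ryser's formula. Raise an alarm if and only if it is at least $b$.
   - Otherwise compute the same maximum with $\widehat Z_{\varepsilon_l}$ in place of $Z$, and call it $\widehat W$. If $|\widehat W-b|>N\varepsilon_l$, decide by the sign of $\widehat W-b$.
4. If $\overline W[t]\le0$ or $b\le0$, empty the window.

Let $\tau_c(b)$ be the time of the first alarm. Let $\mathrm{Cost}_t$ be the number of operations at time $t$ when the algorithm is kept running after alarms. With this convention, early stopping does not reduce the cost.

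**Theorem 1.** *Let Assumption 1 hold, and fix $\eta\in(0,1]$ and $a\ge4$.*

*(i) For every $b$ and every sample path, $\tau_c(b)=\tau^*(b)$. Hence $\tau_c(b)$ is exactly optimal for (1) with $\gamma=\mathrm{WARL}(\tau^*(b))$.*

*(ii) Each network has a set $\mathcal E\subset\mathbb R$ of Lebesgue measure at most $2n^{-a}$ such that, for all $b\notin\mathcal E$,*

$$\sup_{\nu,\Omega,t}\mathbb E^\nu_\Omega[\mathrm{Cost}_t]\le C\,n\Big(\frac{n(2+|b|)}{h}\Big)^{\eta}.\tag{4}$$

*Proof Sketch.* Each decision is made from an interval that contains $W[t]$, which gives (i). Round $l$ is reached only if a partial sum lies within $4N\varepsilon_l$ of $b$. For $b\notin\mathcal E$, the probability of this falls much faster in $l$ than the cost $\varepsilon_l^{-\rho}$ grows. A long window ends near the threshold only with exponentially small probability. Appendix B has the full proof. ∎

If $|b|$ and $1/h$ are polynomial in $n$, then (4) is $O(n^{1+\eta})$ after $\eta$ is rescaled. Since $\mathrm{WARL}(\tau^*(b))\ge e^b$ [3], this range includes false alarm constraints as large as $\exp(n^{O(1)})$.

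### B. Removing the Exceptional Thresholds

**Assumption 2.** The space $\mathcal X$ is a connected open subset of a Euclidean space, and $\mu$ is Lebesgue measure. The density $f_\vartheta(x)$ and all its $x$-derivatives are jointly continuous in $(\vartheta,x)$. For every nonzero finite signed measure $\zeta$ on $\Theta$, the function $\int f_\vartheta\,\zeta(d\vartheta)$ is real-analytic and not identically zero.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\eta\in(0,1]$ and $h_0>0$. There is $a\ge4$, depending only on the family, $\eta$ and $h_0$, such that (4) holds for every network with $h\ge h_0$ and every $b\in\mathbb R$. Moreover, every $\gamma>1$ equals $\mathrm{WARL}(\tau_c(b))$ for some $b$.*

*Proof Sketch.* In each regime, the posterior probabilities that sample $i$ came from sensor $j$ form a doubly stochastic matrix. The posterior laws of the $n$ samples' parameters therefore average to the network's parameter distribution, whatever the data. So the two regimes give different posteriors for a positive fraction of the samples. In the coordinate of such a sample, $Z$ has a nonzero derivative of bounded order, which prevents it from concentrating near any value. Appendix C has the full proof. ∎

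### C. Worst-Case Complexity

The next result, stated in the Turing model, explains why we bound the expected cost.

**Proposition 2.** *Consider Gaussian sensors in $\mathbb R^3$ with identity covariance, zero pre-change means, and post-change means in $[0,1]^3$. Given rational means, samples and threshold, deciding whether $\tau^*(b)=1$ is #P-hard under polynomial-time Turing reductions.*

*Proof.* Counting the domino tilings of a finite set of cells in $\mathbb Z^3$ is #P-complete [21]. We may assume that the set is connected and has equally many cells of each parity. Call them $u_1,\dots,u_n$ and $v_1,\dots,v_n$, and translate them into $[0,2n]^3$.

The integer polynomial $Q(y)=\operatorname{per}[y^{\langle u_i,v_j\rangle}]$ has degree at most $12n^3$. A permutation $\pi$ describes a tiling exactly when $\sum_i\|u_i-v_{\pi(i)}\|^2=n$. This condition specifies the value of $\sum_i\langle u_i,v_{\pi(i)}\rangle$, so the number of tilings is a specified coefficient of $Q$.

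Take post-change means $v_j/(2n)$ and samples $x_i=ku_i/(24n^4)$, for $k=0,\dots,12n^3$. By (2),

$$e^{Z(x^n)}=\frac1{n!}\exp\Big(-\sum_j\frac{\|v_j\|^2}{8n^2}\Big)\,Q\big(e^{k/(48n^5)}\big).$$

Since $\tau^*(b)=1$ means $Z(x^n)\ge b$, bisection on $b$ gives these values of $Q$ to any polynomial number of bits. The nodes lie in $[1,2]$ and are at least $1/(48n^5)$ apart. Lagrange interpolation thus loses only polynomially many bits, and rounding recovers $Q$. ∎

## V. Examples

*A fixed number of groups.* Fix arbitrary mutually absolutely continuous distributions $p_{\theta,k}$, and suppose $n_k\ge cn$ for all $k$. This is the large-network regime of [1] with positive group fractions, on any alphabet. Make each distinct distribution a one-point type. Assumption 1 holds with $g_\omega=1$, so Theorem 1 needs no moment condition. Theorem 2 applies if the distinct densities are positive, analytic and linearly independent on a connected open set.

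*Discrete sensors that all differ.* On a fixed finite alphabet, take $f_\vartheta(x)\propto e^{C\vartheta_x}$ with $\vartheta\in[0,1]^{\mathcal X}$. This family contains all distributions whose probabilities are at least $e^{-C}$, and $g_\omega$ is constant. For Poisson sensors with rates in a compact subinterval of $(0,\infty)$, take $g_\omega(x)=Ce^{Cx}$. Theorem 1 applies to both with any $K\le n$.

*Gaussian sensors that all differ.* Let the types correspond to finitely many distinct nonsingular covariance matrices $\Sigma_\iota$, used as in Assumption 1(b). Let the means be arbitrary points of a fixed cube. Assumption 1(a) holds with $g_\omega(x)=Ce^{C\|x\|}$.

Signed mixtures of these densities are analytic. Suppose one vanishes, and project it onto a direction $v$ for which the variances $v^T\Sigma_\iota v$ are distinct. If some projected mixing measure is nonzero, take the one with the smallest such variance. The vanishing of the mixture forces its Fourier transform to have Gaussian decay. It then has an entire density and compact support, so it is zero, a contradiction. Such directions are dense, which proves Assumption 2.

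Here $\mathbb E|Z|\le Cn$. If $\gamma\ge2$ and $b\le0$, then $\mathbb P(Z<b)=1-1/\gamma\ge1/2$ before the change, so $|b|\le Cn$. If $b>0$, then $b\le\log\gamma$. Theorem 2, applied with $\eta/2$, therefore shows that for $h\ge h_0$ and **every** $\gamma\ge2$, problem (1) is solved exactly at expected cost

$$O\big(n^{1+\eta}(\log\gamma)^\eta\big)\quad\text{per step}.$$

## VI. Conclusion

The exactly optimal test for anonymous heterogeneous networks can be run in almost linear expected time per step, even when every sensor has its own distribution.

The result has limits. The cost bound needs Assumption 1, whereas the optimality theorem of [1] does not. Operations are counted in exact real arithmetic, and the threshold is taken as given. The constants are large, and no numerical experiments were carried out. It remains open whether the exceptional thresholds can be removed for discrete families, and whether polynomial expected cost is possible for unbounded $K$ without smoothness.

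## Appendix A: Proof of Proposition 1

By (2), it suffices to approximate $\log\operatorname{per}M$ within $\varepsilon/2$ for $M=M_0$ and $M=M_1$. Put $\beta=\lceil10/\rho\rceil$, $\kappa=2/\beta$ and $\omega=\beta d$. Besides Weyl's perturbation inequalities, we use three classical facts.

- A positive square matrix has a doubly stochastic diagonal scaling [12].
- A doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$ [22].
- A matrix dominated entrywise in modulus by a doubly stochastic matrix has norm at most $1$.

**Step 1: Low rank.** Let $G=d^\omega(J(2\omega)^d)^\beta g_\omega$ and $G_i=G(x_i)$. For every integer $k\ge1$ there is a matrix $M^{(k)}$ of rank at most $k$ with

$$|M^{(k)}_{ij}-M_{ij}|\le G_ik^{-\beta}M_{ij}.\tag{5}$$

To construct it, let $l\ge0$ be the largest integer with $J(\omega l)^d\le k$. If $l=0$, take $M^{(k)}=0$. Otherwise cut each type into cubes of side $1/l$. On each cube, replace $f_\vartheta(x)$ by its Taylor polynomial in $\vartheta$ of degree less than $\omega$. This uses at most $J(\omega l)^d$ functions of $x$. The remainder is at most $(d/l)^\omega g_\omega(x)f_\vartheta(x)$, and $k<J(2\omega l)^d$, so (5) follows. The two factors of $M^{(k)}$ cost $O(nk)$ operations.

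**Step 2: Atypical inputs.** Fix a point $o_\iota$ in each type, and let

$$\Gamma(x)=G(x)^2\max_{\iota,\iota'}\frac{f_{o_\iota}(x)}{f_{o_{\iota'}}(x)}.$$

Then $f_\vartheta\le\Gamma f_{\vartheta'}$ for all $\vartheta,\vartheta'\in\Theta$. Each $f_\vartheta$ is at most one of the integrable functions $Gf_{o_\iota}$. We can therefore fix $B\ge1$ such that $\{\Gamma>B\}$ has probability at most $16^{-2/c}$ under every $f_\vartheta$.

Call row $i$ *good* if $\Gamma(x_i)\le B$. If more than $cn/2$ rows are not good, use Ryser's formula. This event has probability at most $2^n16^{-n}=8^{-n}$. Taking $Y=C2^n$ on it adds at most $C$ to $\mathbb E Y^2$.

From now on, at most $cn/2$ rows are not good. Set

$$H=\frac1n\sum_iG_i,\qquad R=\frac{32B^2H}{c},\qquad \xi=\frac{\varepsilon}{32nR^2},\qquad m=\big\lceil(nH/\xi)^{1/\beta}\big\rceil,\qquad\widehat M=M^{(m)}.$$

By (5), $|\widehat M_{ij}-M_{ij}|\le\xi M_{ij}$. In particular, $\widehat M$ is positive. The ratio of two entries in its row $i$ is at most $2G_i$ if the columns have the same type, and at most $2B$ if the row is good.

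**Step 3: Scaling.** For a positive probability vector $v$, define

$$y_{ij}=\frac{\widehat M_{ij}}{(\widehat Mv)_i},\qquad P(v)_{ij}=y_{ij}v_j,\qquad T(v)_j=\frac1{\sum_iy_{ij}},\qquad Q(v)_{ji}=y_{ij}T(v)_j.$$

Both $P(v)$ and $Q(v)$ are row-stochastic. Let $I_j$ be the set of columns with the same type as column $j$, and let $v(I_j)$ be its mass. Then

$$y_{ij}\le\frac{2G_i}{v(I_j)}\ \text{ for all } i,\qquad \frac1{2B}\le y_{ij}\le2B\ \text{ for good } i.\tag{6}$$

Choose $v^*$ so that $A=P(v^*)$ is doubly stochastic. Then $T(v^*)=v^*$ and $Q(v^*)=A^T$. Summing the entries of $A$ over the columns in $I_j$ gives $cn\le cn/2+2Bn\,v^*(I_j)$, so $v^*(I_j)\ge c/(4B)$. At least $n/2$ rows are good, so (6) gives

$$\frac n{4B}\le\frac1{v^*_j}\le\frac{8BHn}c.$$

Consequently,

$$\frac{\max_jv_j^*}{\min_jv_j^*}\le R,\qquad A_{ij}\le\frac{32B^2G_i}{cn}.\tag{7}$$

Write $\operatorname{osc}$ for the largest minus the smallest coordinate of a vector. Suppose $\operatorname{osc}(\log v-\log v^*)\le\log R$. Then $v(I_j)\ge c/(4BR)$, and (6) gives $Q(v)_{ji}\ge2/(nR^2)$ for all $j$ and all good $i$. The rows of $Q(v)$ thus share a common component of mass at least $R^{-2}$. Hence $Q(v)P(v)$ contracts $\operatorname{osc}$ by the factor $1-R^{-2}$. Taking $v=v^*$ and applying this to eigenvectors of $A^TA$ orthogonal to the constants, we obtain

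$$\lambda_2(A)\le\sqrt{1-R^{-2}}\le1-\frac1{2R^2}.\tag{8}$$

The formula for $T$ is homogeneous in $v$, and the Jacobian of $\log v\mapsto\log T(v)$ is $Q(v)P(v)$. Integrating along the segment from $\log v^*$ to $\log v$ shows that $T$ shrinks $\operatorname{osc}(\log v-\log v^*)$ by the same factor.

By (7), the uniform vector satisfies the condition above. Start from it and apply $T$, with normalization, $\lceil R^2\log(R/\xi)\rceil$ times. The resulting $v$ has $\operatorname{osc}(\log v-\log v^*)\le\xi$. So $P=P(v)$ is a known diagonal scaling of $\widehat M$ that satisfies

$$e^{-\xi}A_{ij}\le P_{ij}\le e^\xi A_{ij},\qquad \|P-A\|\le2\xi,\qquad \operatorname{per}P\ge\frac{n!}{2n^n}.\tag{9}$$

In factored form, each iteration costs $O(nm)$.

**Step 4: Factorization.** Gram–Schmidt on the right factor of $P$ gives a matrix $V_0$, with at most $m$ orthonormal columns, such that $P=PV_0V_0^T$. Apply the classical Jacobi method to $(PV_0)^T(PV_0)$ until its off-diagonal part has Frobenius norm at most $\xi^2$. Each rotation multiplies the square of this norm by at most $1-2/m^2$ [23]. The step costs $O(nm^2+m^4\log(m/\xi))$.

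Let $V$ be $V_0$ times the accumulated rotations, ordered so that the columns $E_r$ of $E=PV$ have decreasing norms. Put

$$s_r=\sqrt{\|E_r\|^2+\xi^2},\qquad U=E\operatorname{diag}(s)^{-1}.$$

Then $P=U\operatorname{diag}(s)V^T$ exactly. Also $E^TE\preceq\operatorname{diag}(s)^2$, so $\|U\|\le1$. Weyl's inequalities give $s_r^2\le\lambda_r(P)^2+2\xi^2$, and with (9),

$$s_r\le\lambda_r(A)+4\xi.\tag{10}$$

Thus $s_1\le1+1/n$, and by (8), $s_r\le1-1/(4R^2)$ for $r\ge2$.

**Step 5: Accuracy and cost.** Compute $\Lambda$ and apply Lemma 2 with $\delta=(\varepsilon/(48\Lambda))^2$. By (9), the relative error in $\operatorname{per}P$ is at most $\varepsilon/8$, so the error in its logarithm is at most $\varepsilon/4$. Undoing the scaling is exact, and

$$|\log\operatorname{per}\widehat M-\log\operatorname{per}M|\le2n\xi\le\varepsilon/16.$$

The total error is below $\varepsilon/2$.

Since $R\le1/\xi\le m^\beta$, the logarithms in the costs of Steps 3 and 4 are at most $Cm$. Also $m\le C(n^2H^3/\varepsilon)^{1/\beta}$. The total cost is therefore at most

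$$Cnm^5H^2\Lambda^2\varepsilon^{-4/\beta}\le CH^4\Lambda^2\,n(n/\varepsilon)^\rho.\tag{11}$$

**Step 6: Bounding $\Lambda$.** Call row $i$ an *outlier* if $G_i^3>\sqrt n$. Let $D$ be the number of outliers, and let

$$H'=\frac1n\sum_iG_i^3\,\mathbf 1\{G_i^3\le\sqrt n\}.$$

Apply the scaling that takes $\widehat M$ to $A$ to the matrices $M$ and $M^{(k)}$. Call the results $\widetilde A$ and $A^{(k)}$. Entrywise, $\widetilde A\le2A$ and $|\widetilde A-A|\le2\xi A$. Thus $\|\widetilde A\|\le2$ and $\|\widetilde A-A\|\le2\xi$.

Replace the outlier rows of $A^{(k)}$ by those of $\widetilde A$. The result has rank at most $k+D$. By (5) and (7), its squared Frobenius distance from $\widetilde A$ is at most

$$4k^{-2\beta}\sum_{i\text{ not an outlier}}G_i^2\sum_jA_{ij}^2\le Ck^{-2\beta}H'.$$

Hence $\lambda_{k+D+1}(\widetilde A)\le C\sqrt{H'}\,k^{-\beta}$. We have $\beta\kappa=2$ and $m\xi^\kappa\le2(nH\xi)^{1/\beta}\le2$. By (10) and the subadditivity of $x\mapsto x^\kappa$,

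$$\Xi:=\sum_{r\ge2}s_r^\kappa\le\sum_r\lambda_r(\widetilde A)^\kappa+m(6\xi)^\kappa\le C\big(1+D+\sqrt{H'}\big).$$

Consider the factor of $\Lambda$ belonging to $y=s_r^\kappa$, and note that $y\le1-\kappa/(4R^2)$. This factor is at most

$$1+3\min\{n^2,\ y/(1-y)^2\}\le(C\min\{n,H\})^4.$$

If $y\le1/2$, it is also at most $e^{12y}$. At most $2\Xi$ factors have $y>1/2$. By (11), we may therefore take

$$Y=CH^4\big(C\min\{n,H\}\big)^{C(1+D+\sqrt{H'})},\tag{12}$$

which does not depend on $\varepsilon$.

**Step 7: The second moment of (12).** The $G_i$ are independent and have uniformly bounded moments of every order. Fix $C_1$ and let $0\le u\le C_1\sqrt n$. Each summand of $uH'$ lies in $[0,C_1]$, where $e^z\le1+e^{C_1}z$. Hence

$$\mathbb Ee^{uH'}\le e^{C_2u},\tag{13}$$

with $C_2$ independent of $n$ and $u$.

On $\{D=0\}$ we have $1\le H\le H'$, so $Y^2\le e^{CH'}$. This has bounded expectation by (13).

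On $\{D\ge1\}$ we have $Y^2\le CH^8n^{C_3(D+H')}$ for a constant $C_3$. Hölder's inequality gives

$$\mathbb E[Y^2;D\ge1]\le C\Big(\mathbb EH^{32}\cdot\mathbb En^{4C_3D}\cdot\mathbb En^{4C_3H'}\cdot\mathbb P(D\ge1)\Big)^{1/4}.$$

The first factor is bounded by Jensen's inequality. The third is at most a fixed power of $n$, by (13). For every $q$, Markov's inequality shows that a given row is an outlier with probability at most $C_qn^{-q}$. So the second factor is at most $(1+C_qn^{4C_3-q})^n$, and the fourth is at most $C_qn^{1-q}$. For large enough $q$, the product is bounded in $n$. ∎

## Appendix B: Proof of Theorem 1

If $L^\eta\ge2^n$, the algorithm is exact and costs $O(n2^n)\le CnL^\eta$ per step. Assume from now on that $L^\eta<2^n$.

**Step 1: Correctness.** For the current window, let $W'[t]=\max_{j\le i\le t}S_{i,t}$. The window was not emptied at times $j,\dots,t-1$, so $\overline W$ was positive at those times. Each summand of $\overline W$ exceeds the corresponding value of $Z$ by an amount in $[0,2\varepsilon_0]$. It follows that

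$$\overline W[t]-2N\varepsilon_0\le S_{j,t}\le W'[t]\le\overline W[t].\tag{14}$$

In round $l$ we have $|\widehat W-W'[t]|\le N\varepsilon_l$, and the last possible round is exact. So the algorithm always terminates, and it raises an alarm exactly when $W'[t]\ge b$.

Before the first alarm, the window is emptied only at times when $W[t]\le0$. This follows by induction from (14) or, if $b\le0$, from $W[t]<b$. The recursion $W[t]=W[t-1]^++Z(X^n[t])$ then gives $W'[t]=W[t]$ up to and including the first alarm. This proves (i).

**Step 2: Near-ties.** Let $S(N_0,N_1)$ be a sum of $N_0$ pre-change and $N_1$ post-change independent copies of $Z$, with $N=N_0+N_1\ge1$. Consider the condition

$$\mathbb P\big(|S(N_0,N_1)-b|\le u\big)\le(LN)^au^{1/a}+2^{-20n/\eta}\quad\text{for all }N_0,N_1\text{ and }u>0.\tag{15}$$

The last term will be needed only for Theorem 2. Define

$$\Phi(b)=\sum_{N_0+N_1\ge1}N^{-4}\,\mathbb E|S(N_0,N_1)-b|^{-1/2},\qquad \mathcal E=\{b:\Phi(b)>(n(2+|b|))^a\}.$$

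The integral of $\Phi$ over any unit interval is at most $2\sqrt2\sum_{N\ge1}(N+1)N^{-4}<7$. Markov's inequality on each interval between consecutive integers shows that $\mathcal E$ has measure at most

$$14n^{-a}\sum_{k\ge2}k^{-4}\le2n^{-a}.$$

For $b\notin\mathcal E$, the probability in (15) is at most $u^{1/2}N^4\Phi(b)\le u^{1/2}(LN)^a$. This gives (15) for $u\le1$, and (15) is trivial for $u>1$. It remains to show that (15) implies (4).

**Step 3: Probability of a round.** Fix $\nu,\Omega,t$. Let $\mathcal R_{N,l}$ be the event that the window at time $t$ has length $N$ and round $l$ is executed. On this event,

$$|W'[t]-b|\le2N\varepsilon_{l-1}=4N\varepsilon_l.$$

For $l=1$ this follows from (14), and for $l>1$ from the failure of round $l-1$. Since $W'[t]$ is one of $N$ partial sums, (15) gives

$$\mathbb P(\mathcal R_{N,l})\le N\big[(LN)^a(4N\varepsilon_l)^{1/a}+2^{-20n/\eta}\big].\tag{16}$$

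We also claim that

$$\mathbb P(\mathcal R_{N,l})\le e^{(1+|b|-hN)/2}.\tag{17}$$

If $b\le0$, only $N=1$ occurs and the claim is trivial. Let $b>0$. Write $S_{t-N+1,t}=S'+S''$, where $S'$ contains the pre-change terms and $S''$ the post-change terms.

On $\mathcal R_{N,l}$, the sum $\overline W$ is positive throughout the window, so $S'\ge-2N\varepsilon_0$. Also $S'+S''\le\overline W[t]\le b+2N\varepsilon_0$. Therefore $S''-S'\le b+6N\varepsilon_0$.

Let $\widetilde{\mathbb P}_\theta$ be the uniform mixture of the $\mathbb P_{\theta,\sigma}$. Its one-coordinate marginal is $\bar p_\theta$. By the symmetry of $Z$ and the Cauchy–Schwarz inequality,

$$\mathbb E_{0,\sigma}e^{Z/2}=\mathbb E_{1,\sigma}e^{-Z/2}=\int\sqrt{\widetilde{\mathbb P}_0\widetilde{\mathbb P}_1}\le\int\sqrt{\bar p_0\bar p_1}\le e^{-h}.$$

Markov's inequality for $e^{(S'-S'')/2}$ now gives $\mathbb P(\mathcal R_{N,l})\le e^{b/2+3N\varepsilon_0-hN}$. Since $\varepsilon_0\le h/6$, (17) follows.

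**Step 4: Summation.** By Proposition 1, the update of $\overline W$ has expected cost at most $Cn(n/\varepsilon_0)^\rho\le CnL^\eta$.

Round $l$ costs at most

$$Cn(n/\varepsilon_l)^\rho\sum_{i=t-N+1}^tY(X^n[i]).$$

This includes the exact round $l^*$, because $2^n\le\varepsilon_{l^*}^{-\rho}$. By Cauchy–Schwarz, the expected cost of all rounds is at most

$$Cn^{1+\rho}\sum_{N\ge1}\sum_{l=1}^{l^*}N\varepsilon_l^{-\rho}\,\mathbb P(\mathcal R_{N,l})^{1/2}.\tag{18}$$

Put $\chi_N=\min\{1,e^{(1+|b|-hN)/8}\}$. Splitting the sum at $N=2(1+|b|)/h$ shows that $\sum_NN^k\chi_N\le C_kL^{k+1}$ for each $k\ge0$. Bound one factor $\mathbb P(\mathcal R_{N,l})^{1/4}$ by $\chi_N$, using (17), and the other by (16). This yields

$$N\,\mathbb P(\mathcal R_{N,l})^{1/2}\le\chi_N\big[2(LN)^a\varepsilon_l^{1/(4a)}+N^22^{-5n/\eta}\big].$$

Since $\rho\le1/(8a)$, we have $\sum_l\varepsilon_l^{1/(4a)-\rho}\le C\varepsilon_0^{1/(8a)}=CL^{-3a}$. Since $\varepsilon_0^{-\rho}\le L^\eta<2^n$, we also have $\sum_{l\le l^*}\varepsilon_l^{-\rho}\le C2^n$. The double sum in (18) is therefore at most

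$$CL^{2a+1}L^{-3a}+CL^3\,2^n\,2^{-5n/\eta}\le C,$$

where we used $L<2^{n/\eta}$ and $\eta\le1$. The rounds cost at most $Cn^{1+\rho}$ in expectation, and (4) follows. ∎

## Appendix C: Proof of Theorem 2

We show that there is a constant $r_0$ such that, in either regime,

$$\sup_{z\in\mathbb R}\mathbb P(|Z-z|\le u)\le Cnu^{1/r_0}+2^{-20n/\eta},\qquad 0<u\le1.\tag{19}$$

By conditioning on all summands but one, the same bound holds for $S(N_0,N_1)$. Choose $a\ge\max\{4,r_0\}$ with $2^a\ge C$. Since $L\ge2n$, condition (15) then holds for every $b$, and Appendix B gives (4).

**Step 1: Dependence on one sample.** For $x\in\mathcal X$ and probability measures $\pi,\pi'$ on $\Theta$, define

$$\phi_{x,\pi}(y)=\log\int\frac{f_\vartheta(y)}{f_\vartheta(x)}\,\pi(d\vartheta),\qquad \Delta(\pi,\pi')=\Big\|\int f_\vartheta\,(\pi-\pi')(d\vartheta)\Big\|_{L^1}.$$

The probability measures on $\Theta$ form a compact space in the weak topology. Every derivative of $\phi_{x,\pi}$ at $y=x$ is continuous in $(x,\pi)$. The function $\Delta$ is continuous by Scheffé's lemma.

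Given $x^n$, let $M_\theta^{ij}$ be $M_\theta$ without row $i$ and column $j$. Put

$$\pi^\theta_{ij}=\frac{(M_\theta)_{ij}\operatorname{per}M_\theta^{ij}}{\operatorname{per}M_\theta},\qquad \pi_i^\theta=\sum_j\pi^\theta_{ij}\,\delta_{\vartheta_{\theta,j}}.$$

Expanding the permanent along rows and columns shows that $(\pi^\theta_{ij})$ is doubly stochastic. Expanding along row $i$ also shows that replacing $x_i$ by $y$ changes $Z$ by

$$\phi_{x_i,\pi_i^1}(y)-\phi_{x_i,\pi_i^0}(y).\tag{20}$$

**Step 2: Many samples distinguish the regimes.** The column sums are $1$, so $\frac1n\sum_i\int f_\vartheta\,\pi^\theta_i(d\vartheta)=\bar p_\theta$. Thus, for every $x^n$,

$$\frac1n\sum_i\Delta(\pi_i^1,\pi_i^0)\ge\|\bar p_1-\bar p_0\|_{L^1}\ge2h_0.$$

Since $\Delta\le2$, at least $h_0n/2$ indices have $\Delta(\pi_i^1,\pi_i^0)\ge h_0$.

The family is dominated by one integrable function, as in Step 2 of Appendix A. So for any $q\in(0,1)$ there is a compact set $\mathcal X_0\subset\mathcal X$ whose complement has probability at most $q$ under every $f_\vartheta$. The probability that at least $h_0n/2$ samples fall outside $\mathcal X_0$ is at most $2^nq^{h_0n/2}$. Fix $q$ so that this is at most $2^{-20n/\eta}$ for all $n$. Outside this event, some index $i$ satisfies both $x_i\in\mathcal X_0$ and $\Delta(\pi_i^1,\pi_i^0)\ge h_0$.

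**Step 3: A derivative bounded away from zero.** Let $\pi\ne\pi'$. Apply Assumption 2 to $\zeta(d\vartheta)=(\pi-\pi')(d\vartheta)/f_\vartheta(x)$. It shows that the analytic function $\phi_{x,\pi}-\phi_{x,\pi'}$ is not identically zero. This function vanishes at $x$, and $\mathcal X$ is connected. Hence it has a nonzero derivative $\partial_v^r$ at $x$, for some unit direction $v$ and some order $r\ge1$.

The set $\{(x,\pi,\pi'):x\in\mathcal X_0,\ \Delta(\pi,\pi')\ge h_0\}$ is compact. A finite subcover gives $c_0>0$ and a finite list of pairs $(v,r)$ such that, at every point of this set, one of the listed derivatives has modulus at least $c_0$. Let $r_0$ be the largest listed order. None of these choices depends on $n$ or on the network.

By (20) and Step 2, except with probability $2^{-20n/\eta}$, the sample lies in one of at most $Cn$ sets

$$\mathcal O_{i,v,r}=\{x^n:\ x_i\in\mathcal X_0,\ |\partial_v^rZ(x^n)|\ge c_0\},$$

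where the derivative is taken in $x_i$.

**Step 4: Sublevel sets.** We use the one-dimensional sublevel estimate [24]: if $g$ is smooth and $|g^{(r)}|\ge c'>0$ on an interval, then the subset where $|g|\le u$ has length at most $C_r(u/c')^{1/r}$.

Let $\mathcal X_1\subset\mathcal X$ be a compact neighborhood of $\mathcal X_0$. The densities are uniformly bounded on $\mathcal X_1$. By (20) and compactness, so are the derivatives of $Z$ in $x_i$ of orders $1,\dots,r_0+1$, whenever $x_i\in\mathcal X_1$.

Fix $(i,v,r)$, the other samples, and a line in direction $v$. Cut the line into intervals of a small constant length. Choose this length so that every interval meeting $\mathcal X_0$ lies in $\mathcal X_1$, and $\partial_v^rZ$ varies by at most $c_0/2$ on it. At most $C$ intervals meet $\mathcal X_0$.

On an interval containing a point of $\mathcal O_{i,v,r}$, we have $|\partial_v^rZ|\ge c_0/2$ throughout. The part of it where $|Z-z|\le u$ therefore has length at most $Cu^{1/r_0}$. Integrating over the parallel lines that meet $\mathcal X_0$, and then over the other samples, gives

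$$\mathbb P\big(|Z-z|\le u,\ X^n\in\mathcal O_{i,v,r}\big)\le Cu^{1/r_0}.$$

A union bound proves (19).

**Step 5: Every false alarm level occurs.** The function $Z$ is analytic on $\mathcal X^n$, and it is nonconstant because $h>0$. Its law therefore has no atoms. So for each $b$, almost surely $W[t]\ne b$ for all $t\ge1$, and $\tau^*(\cdot)$ is then constant near $b$.

Before the change, $\mathbb Ee^Z=1$, so $\mathbb P(Z>0)>0$ and every $\tau^*(b)$ has finite mean. Dominated convergence shows that $b\mapsto\mathrm{WARL}(\tau^*(b))$ is continuous. It tends to $1$ as $b\to-\infty$ and is at least $e^b$, so it takes every value $\gamma>1$. ∎
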